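\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The number of estimating equations needed by the empirical likelihood test in a change-point nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical likelihood test of Ciuperca and Salloum for a change in a $d$-parameter nonlinear regression uses $d$ estimating equations. We ask how many equations, continuous in the parameter, the profile test needs in order to be consistent against every fixed change, when its critical values are of Darling--Erd\H{o}s type. We assume moments of an order greater than two and a model that is piecewise analytic on a compact $d$-dimensional polyhedron. Then $\lfloor 3d/2\rfloor+2$ equations always suffice, and for every $d$ there is an identifiable model in which no smaller number does. When the parameter set is a cube, we construct a $C^3$ model, identifiable outside a null set, that needs at least $\lceil 3d/2\rceil+1$ equations. This is optimal for odd $d$ and within one of optimal for even $d$. A second, everywhere identifiable model on the cube needs at least $d+2$. The same numbers hold for the epidemic model with fixed trimming.
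\end{abstract}

\section{Introduction}

In a nonlinear regression with one possible change, the observations satisfy
\begin{equation}\label{model}
Y_i=\begin{cases}
f(X_i,\beta_1)+\varepsilon_i, & i=1,\dots,k_0,\\
f(X_i,\beta_2)+\varepsilon_i, & i=k_0+1,\dots,n,
\end{cases}
\end{equation}
where $f$ is known, $k_0$ is unknown, and $\beta_1,\beta_2$ belong to a compact set $\Gamma$ of dimension $d$. To decide a posteriori whether a change has occurred, Ciuperca and Salloum \cite{CS} apply empirical likelihood (EL) on both sides of each candidate change-point. Their estimating function has the form
\begin{equation}\label{g}
g_i(\beta)=a(X_i,\beta)\,[Y_i-f(X_i,\beta)],
\end{equation}
with the $d$-dimensional \emph{instrument} $a=\dot f=\partial f/\partial\beta$. This extends the test of \cite{LZZ} for linear models.

Theorem 5 of \cite{CS} states that the power tends to one. Its proof uses uniqueness of the solution of the limiting score equations, for which an additional assumption, (A5), is invoked. Smoothness and identifiability alone are not enough. For example, let $f(x,\beta)=\cos(x-\beta)$, with $\Gamma=[0,3\pi/2]$ and $X$ uniform on $[0,2\pi]$. If the true parameter is $\gamma$, the score has mean $\frac12\sin(\gamma-\beta)$. When the phase jumps by $\pi$, the estimating equation at $\beta_1$ therefore remains valid. One would try to repair this by choosing a better instrument, or by adding a few equations. We determine how many equations such a repair requires.

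Spurious roots are a known difficulty. Dom\'inguez and Lobato \cite{DL} show that even optimal instruments may fail to identify a parameter, and they use a continuum of instruments instead. Liang and Chen \cite{LC} remove extraneous EL maxima by adding estimating equations. In change-point analysis, Kirch and Reckruehm \cite{KR} discuss changes that an estimating function cannot detect, and their detectability lemma assumes unique roots. The closest quantitative result known to us is due to Sontag \cite{So}. He proves that $2d+1$ measurements identify an analytic model with $d$ parameters, and that this number is optimal. His measurements do not depend on the parameter. The instrument in (\ref{g}) does, a feature that \cite{CS} singles out as a main difficulty of the nonlinear case, and so Sontag's lower bound does not apply to it.

We show that, for instruments continuous in $\beta$, the correct order is $3d/2$. Under the moment and piecewise analyticity assumptions of Section \ref{s:ass}, we prove the following about consistency against all fixed changes.
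\begin{itemize}
\item In every model, $\lfloor 3d/2\rfloor+2$ equations suffice (Theorem \ref{t:up}). This is less than $2d+1$ for $d\ge3$.
\item For every $d$, some identifiable model on a $d$-dimensional polyhedron needs exactly this number (Theorem \ref{t:poly} and, for $d=1$, Theorem \ref{t:cube}).
\item On $\Gamma=[0,1]^d$, under the smoothness conditions of \cite{CS} and with an invertible information matrix, a model can need at least $\lceil 3d/2\rceil+1$ equations. That model is identifiable outside a null set. An everywhere identifiable one can need at least $d+2$ (Theorem \ref{t:cube}).
\end{itemize}
Thus, without a further assumption, the consistency result of \cite{CS} cannot be recovered by changing the $d$ equations, nor by adding a bounded number of them. The lower bounds hold even if the instrument is tailored to $f$ and to the law of $X$.

The upper bound rests on a lemma about generic projections. For smooth varieties, the absence of triple points in dimension greater than $3d/2$ goes back to Mather \cite{Mat}; see \cite{BE}, and \cite{ABO} for singular algebraic varieties. We need a version for subanalytic sets that also excludes limiting configurations, and we prove it directly. The lower bounds use classical tools: the Flores sphere \cite{Mk}, the homological Borsuk--Ulam argument \cite{Wa}, dual skeleta, and nerves of covers.

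Section \ref{s:test} defines the test, characterizes its consistency and proves the bounds. Section \ref{s:epi} treats the epidemic model. The auxiliary lemmas are proved in the Appendix, Section \ref{s:app}.

\section{Test for a single change-point}\label{s:test}

\subsection{Hypotheses, notation and assumptions}\label{s:ass}

Vectors are columns and $\|\cdot\|$ is the Euclidean norm. The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, with $\varepsilon$ independent of $X$. Fix $s\in(2,4)$.

\medskip\noindent
\textbf{(B1)} $\E\varepsilon=0$ and $0<\E|\varepsilon|^s<\infty$. We write $\sigma^2=\E\varepsilon^2$.

\smallskip\noindent
\textbf{(B2)} $f$ is measurable in $x$ and continuous in $\beta$, and $\E\sup_\beta|f(X,\beta)|^s<\infty$.

\smallskip\noindent
\textbf{(B3)} $\Gamma$ is a finite union of compact convex polytopes $\Gamma_j$, of dimension at most $d$, in some Euclidean space. For each $j$ and each bounded measurable $\phi$, the restriction of $\beta\mapsto\E[\phi(X)f(X,\beta)]$ to $\Gamma_j$ has a real-analytic extension to a neighbourhood of $\Gamma_j$.

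\medskip
Assumption (B3) covers the usual analytic models with bounded design on a box in $\R^d$. It also allows constraints such as sparsity.

Write $\beta\sim\gamma$ if $f(X,\beta)=f(X,\gamma)$ almost surely. The model is \emph{identifiable} if this forces $\beta=\gamma$. In (\ref{model}), the parameters are fixed, $k_0/n\to\theta_0\in(0,1)$, and the hypotheses are
\[
H_0:\ \beta_1\sim\beta_2,\qquad H_1:\ \beta_1\not\sim\beta_2 .
\]

An \emph{instrument of dimension $m$} is a function $a(x,\beta)\in\R^m$, measurable in $x$ and continuous in $\beta$, such that
\[
\E\Big[\sup_\beta\|a(X,\beta)\|^s\big(1+\sup_\beta|f(X,\beta)|^s\big)\Big]<\infty .
\]
Then $\sup_\beta\|g_i(\beta)\|$ has a finite moment of order $s$. If the true parameter is $\gamma$, the mean of $g_i(\beta)$ is the continuous function
\[
\mu(\beta,\gamma)=\E\big[a(X,\beta)\{f(X,\gamma)-f(X,\beta)\}\big].
\]
We call $a$ \emph{separating} if $\mu(\beta,\gamma)=0$ implies $\beta\sim\gamma$.

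\begin{remark}
Every estimating function $g(x,y,\beta)$ that is unbiased given $X=x$ for all error laws in (B1) has the form (\ref{g}). Indeed, put $h(e)=g(x,f(x,\beta)+e,\beta)$. Centred two-point laws give $vh(u)+uh(-v)=0$ for all $u,v>0$, and three-point laws then give $h(0)=0$. Hence $h$ is linear.
\end{remark}

\subsection{The test statistic}

For $I\subset\{1,\dots,n\}$, minus twice the empirical log-likelihood ratio for the constraint $\sum_{i\in I}p_ig_i(\beta)=0$ is, in dual form \cite{Ow},
\[
\ell_I(\beta)=2\sup_\lambda\sum_{i\in I}\log\big(1+\lambda^\top g_i(\beta)\big)\in[0,\infty].
\]
The supremum is over the $\lambda\in\R^m$ for which all logarithms are defined. Let $k_n\to\infty$, with $k_n=O(n^c)$ for some $c<1$, and put
\[
T_n=\max_{k_n\le k\le n-k_n}\ \inf_{\beta\in\Gamma}\big\{\ell_{(0,k]}(\beta)+\ell_{(k,n]}(\beta)\big\}.
\]
For $a=\dot f$, the expression in braces is the statistic $-2\log\mathcal R'_{0,nk}(\beta)$ of \cite{CS}. Restricting the two Lagrange multipliers, or subtracting the minimum under the alternative, can only decrease $T_n$. Our negative results therefore cover those variants too. We do not treat the quadratic approximation evaluated at the least squares estimator.

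Darling--Erd\H{o}s critical values with $m$ degrees of freedom have the form $b_n+O(1)$, where
\[
b_n=2\log\log n+m\log\log\log n ,
\]
and the bounded term becomes arbitrarily large as the nominal level decreases. Power tending to one at every level thus means that $T_n-b_n\to\infty$ in probability. We call the test \emph{consistent} if this holds for all $\beta_1\not\sim\beta_2$ and all $\theta_0\in(0,1)$.

\subsection{Asymptotic behaviour of the statistic}

A point $\beta\in\Gamma$ is a \emph{common root} if $\mu(\beta,\beta_1)=\mu(\beta,\beta_2)=0$. Under $H_0$, $\beta_1$ is a common root. The next result shows that a change with a common root leaves the statistic within its null range.

\begin{proposition}\label{p:dich}
Assume (B1) and (B2), with $\Gamma$ compact, and let $a$ be an instrument.

(i) If there is a common root, then $\lim_{t\to\infty}\limsup_n\PP[T_n>b_n+t]=0$.

(ii) If there is none, then $T_n/\sqrt n\to\infty$ in probability.

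\noindent Consequently, the test is consistent if and only if $a$ is separating.
\end{proposition}

\begin{proof}
(i) Fix a common root $\beta$. The vectors $G_i=g_i(\beta)$ are independent and centred. On segment $j$ their covariance is
\[
\Sigma_j=\E\big[a(X,\beta)a(X,\beta)^\top\{\sigma^2+(f(X,\beta_j)-f(X,\beta))^2\}\big].
\]
Since $\sigma^2>0$, both matrices have the same range, and it contains all $G_i$ almost surely. We work in this space, of dimension $m'\le m$. The case $m'=0$ is trivial. Put $S_I=\sum_IG_i$ and $W_I=\sum_IG_iG_i^\top$.

Fix $\eta>0$, and consider the sets $I$ with $|I|\ge\eta n$ that are unions of at most two intervals. Kolmogorov's inequality gives $\max_I\|S_I\|=O_\PP(\sqrt n)$. Each such $I$ contains one of a bounded number of deterministic blocks that have length of order $n$ and lie within one segment. By the law of large numbers, the eigenvalues of all $W_I/n$ are therefore bounded below by a positive constant, with probability tending to one. Also $\max_i\|G_i\|=O_\PP(n^{1/s})$. Lemma \ref{l:el} yields
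\begin{equation}\label{long}
\max_I\ell_I(\beta)=O_\PP(1).
\end{equation}

Now take $\eta<\min(\theta_0,1-\theta_0)$. The intervals $(0,k]$ with $k\le\eta n$ involve a single i.i.d.\ sequence. For this sequence, the law of the iterated logarithm, the Borel--Cantelli lemma and the Marcinkiewicz--Zygmund law give, almost surely,
\[
\|S_{(0,k]}\|^2=O(k\log\log k),\qquad \max_{i\le k}\|G_i\|=O(k^{1/s}),\qquad W_{(0,k]}/k=\Sigma_1+O(k^{2/s-1}).
\]
Put $\xi_k=\|\Sigma_1^{-1/2}S_{(0,k]}\|/\sqrt k$. By Lemma \ref{l:el}, $\ell_{(0,k]}(\beta)\le\xi_k^2+o(1)$ almost surely as $k\to\infty$. Under a moment of order $s>2$, Horv\'ath's multivariate Darling--Erd\H{o}s theorem \cite[(2.1)]{DE} states that
\[
\sqrt{2\log\log n}\,\max_{k\le n}\xi_k-2\log\log n-\tfrac{m'}2\log\log\log n
\]
converges in distribution. Hence $\max_{k_n\le k\le\eta n}\ell_{(0,k]}(\beta)\le b_n+O_\PP(1)$. The same bound holds at the right end. For every $k$, at least one of $(0,k]$ and $(k,n]$ is covered by (\ref{long}), and (i) follows.

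(ii) By compactness, $\min_\beta\max_j\|\mu(\beta,\beta_j)\|=2c>0$. By the uniform law of large numbers, the following holds with probability tending to one: for every $\beta$, one of the two true segments $I$ has sample mean $\bar g_I(\beta)$ of norm at least $c$. Fix $\kappa\in(1/s,1/2)$ and take $\lambda=n^{-\kappa}\bar g_I(\beta)/\|\bar g_I(\beta)\|$. With probability tending to one, $|\lambda^\top g_i(\beta)|\le1/2$ for all $i$ and $\beta$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
T_n\ge 2cn^{-\kappa}\min(k_0,n-k_0)-2n^{-2\kappa}\sum_{i\le n}\sup_\beta\|g_i(\beta)\|^2 .
\]
The right-hand side is of order $n^{1-\kappa}$, which proves (ii).

If $a$ is separating, a common root $\beta$ satisfies $\beta_1\sim\beta\sim\beta_2$, so there is none under $H_1$. Otherwise $\mu(\beta_1,\beta_2)=0$ for some $\beta_1\not\sim\beta_2$, and $\beta_1$ is a common root for this alternative.
\end{proof}

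\subsection{Number of equations needed for consistency}

\subsubsection{The upper bound}

We first choose parameter-free equations that leave at most one wrong regression function. One further equation then excludes it.

\begin{theorem}\label{t:up}
Under (B2) and (B3), there is a bounded separating instrument of dimension $\lfloor3d/2\rfloor+2$. Only its last component depends on $\beta$.
\end{theorem}

\begin{proof}
\emph{Step 1.} By Frisch's theorem \cite{Fr}, the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian. Apply this on each $\Gamma_i\times\Gamma_j$ to the ideal generated by analytic extensions of the functions
\[
(\beta,\gamma)\mapsto\E[\phi(X)\{f(X,\gamma)-f(X,\beta)\}],\qquad \phi\text{ bounded}.
\]
Finitely many of them generate the ideal. Hence there is a bounded $\R^N$-valued function $\phi$ such that $F(\beta)=\E[\phi(X)f(X,\beta)]$ satisfies $F(\beta)=F(\gamma)$ exactly when $\beta\sim\gamma$. The set $M=F(\Gamma)$ is compact and subanalytic, of dimension at most $d$.

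\emph{Step 2.} Let $q=\lfloor3d/2\rfloor+1$, and take a $q\times N$ matrix $A$ as in Lemma \ref{l:proj}. Let $M'$ be the set of $p\in M$ for which $Ap^*=Ap$ for some $p^*\in M\setminus\{p\}$. By the lemma, $p^*$ is unique.

The map $p\mapsto p^*$ is continuous on $M'$. Indeed, suppose that $p_j\to p$ in $M'$ and $p_j^*\to p'$. Then $(p,p')$ lies in the closure of the set $D_A$ of the lemma. Thus $p^*\in\{p,p'\}$, that is, $p'=p^*$. Continuity follows because $M$ is compact.

\emph{Step 3.} Put $w(p)=p^*-p\ne0$. Each $p\in M'$ is the centre of an open ball $B_p$ such that $w(p)^\top w(p')>0$ for all $p'\in M'\cap B_p$. Countably many balls $B_{p_j}$ cover $M'$. Let $\chi_j$ be a smooth function that is positive on $B_{p_j}$ and zero elsewhere. For positive constants $c_j$ decreasing fast enough, $\psi=\sum_jc_j\chi_jw(p_j)$ is a smooth map $\R^N\to\R^N$, and $\psi(p)^\top w(p)>0$ on $M'$. Define
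\[
a(x,\beta)=\begin{pmatrix}A\phi(x)\\ \psi(F(\beta))^\top\phi(x)\end{pmatrix}.
\]
With $p=F(\beta)$ and $p'=F(\gamma)$, the two blocks of $\mu(\beta,\gamma)$ are $A(p'-p)$ and $\psi(p)^\top(p'-p)$. If $p'\ne p$ and the first block vanishes, then $p'=p^*$, so the second block is positive.
\end{proof}

\subsubsection{A matching lower bound}

In all our examples, $X$ is uniform on a cube $[-1,1]^N$ and $f(x,\beta)=x^\top F(\beta)$. Then $\beta\sim\gamma$ means $F(\beta)=F(\gamma)$, and for any instrument
\begin{equation}\label{lin}
\mu(\beta,\gamma)=B(\beta)\{F(\gamma)-F(\beta)\},\qquad B(\beta)=\E[a(X,\beta)X^\top],
\end{equation}
with $B$ continuous. Adding zero components keeps an instrument separating, so it suffices to rule out the largest value of $m$ in each statement.

\begin{theorem}\label{t:poly}
For every $d\ge2$ there is a compact $d$-dimensional polyhedron $\Gamma\subset\R^N$ with the following property. In the identifiable model $f(x,\beta)=x^\top\beta$, $\beta\in\Gamma$, with $X$ uniform on $[-1,1]^N$, no instrument of dimension $m\le\lfloor3d/2\rfloor+1$ is separating.
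\end{theorem}

\begin{proof}
Put $\nu=\lfloor d/2\rfloor$, $l=d-\nu$ and $r=2\nu+l=\lfloor3d/2\rfloor$, so that $d<r<2d$. All chains have coefficients mod 2, and $*$ denotes the join.

\emph{Step 1: a family of opposite changes.} Split the basis vectors of $\R^{3\nu+2}$ into $\nu$ triples and two further vectors $w,w'$. Let $L$ be the join of the $\nu$ triples, and let $K=L*\{0,w,w'\}$, a complex of dimension $\nu$. Let $C_+$ be the boundary of the box $[-1,1]^l\times[0,1]$, and put $C=C_+\cup(-C_+)$. The polyhedron
\[
M=(K\times C)\cup\big(\tfrac12(K+K)\times\{0\}\big)
\]
has dimension $d$. Consider the space
\[
\mathcal T=\{(b,b',c)\in K\times K\times C:\ (b-b',c)\ne0\},
\]
with the involution $\iota(b,b',c)=(b',b,-c)$. Define
\[
J(b,b',c)=(\beta,\gamma)\in M\times M,\qquad \beta=\big(\tfrac12(b+b'),0\big),\quad\gamma=(b,c).
\]
Under $\iota$, the point $\beta$ is unchanged and the nonzero vector $\gamma-\beta$ changes sign.

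\emph{Step 2: chains in $\mathcal T$.} We construct singular $j$-chains $c_j$ in $\mathcal T$, for $0\le j\le r$, such that
\begin{equation}\label{chain}
c_0\text{ is a point},\qquad \partial c_j=c_{j-1}+\iota c_{j-1}\quad(j\ge1).
\end{equation}
Let
\[
W=\sum_{(\sigma,\tau)}(\sigma*\{0,w\})\times(\tau*\{0,w'\}),
\]
where the sum is over ordered pairs of disjoint $(\nu-1)$-simplices of $L$. For fixed $\tau$, the first factors add up to a join of $\nu+1$ two-point sets, which is a sphere. The same holds for the second factors when $\sigma$ is fixed. Hence $W$ is a $2\nu$-cycle. Its support meets the diagonal $b=b'$ only at $(0,0)$.

Near $(0,0)$, this support is the product, over the $\nu$ triples $\{e_1,e_2,e_3\}$, of the sets $\bigcup_{i\ne j}\R_+e_i\times\R_+e_j$. The map $(b,b')\mapsto b-b'$, taken modulo $e_1+e_2+e_3$, sends these six quadrants onto six sectors that tile a plane. It is a homeomorphism, and it turns the interchange of $b$ and $b'$ into a change of sign. This is the construction of Flores.

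It follows that the $r$-cycle $W\times C_+$ lies in $\mathcal T$ except for the point $(0,0,0)$. Near this point it is a copy of $\R^r$ on which $\iota$ acts by a change of sign. Removing a small symmetric ball leaves a chain in $\mathcal T$ whose boundary is an $(r-1)$-sphere with the antipodal action. The standard hemispheres of this sphere give $c_0,\dots,c_{r-1}$. Its fundamental cycle $c_{r-1}+\iota c_{r-1}$ bounds in $\mathcal T$, which gives $c_r$.

\emph{Step 3: the parameter set.} The $r$-cycle $J(c_r+\iota c_r)$ has compact support away from the diagonal of $M\times M$. Triangulate $M$ so finely that this support lies in the union of the cells $\sigma\times\tau$ with $\sigma\cap\tau=\emptyset$. Within this union, the cycle is homologous to a cellular cycle $z$. Take points $u,u'$ on two new coordinate axes. Let $\Gamma$ be the union of $M$ and the two cones, with apexes $u$ and $u'$, over the $(d-1)$-skeleton of $M$. Then $\dim\Gamma=d$.

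We claim that $z$ bounds in $\Gamma^*=\{(\beta,\gamma)\in\Gamma^2:\beta\ne\gamma\}$. Since $r>d$, both factors of every cell of $z$ have positive dimension. Write $z=z_<+z_d$, according as $\dim\sigma<d$ or $\dim\sigma=d$, and let $U(\sigma\times\tau)=(u*\sigma)\times\tau$. Then $Uz_<$ lies in $\Gamma^*$, and
\[
z':=z+\partial Uz_<=z_d+U\partial z_< .
\]
Because $\partial z_<=\partial z_d$, all cells of $\partial z_<$ have a first factor of dimension exactly $d-1$. So all cells of the cycle $z'$ have $\dim\sigma=d$ and $\dim\tau=r-d\in[1,d-1]$. With $U'(\sigma\times\tau)=\sigma\times(u'*\tau)$, the chain $U'z'$ lies in $\Gamma^*$, and $\partial U'z'=z'+U'\partial z'=z'$. This proves the claim. Thus $J(c_r+\iota c_r)=\partial c'$ for some singular chain $c'$ in $\Gamma^*$.

\emph{Step 4.} Suppose that an instrument of dimension $r+1$ is separating. Then $\Phi=\mu/\|\mu\|$ is a continuous map from $\Gamma^*$ to the sphere $S^r$. By (\ref{lin}) and Step 1, $\Phi\circ J\circ\iota=-\Phi\circ J$. The chains $\Phi Jc_0,\dots,\Phi Jc_r,\Phi c'$ therefore satisfy (\ref{chain}) in $S^r$ up to $j=r+1$, with $\iota$ the antipodal map. This contradicts Lemma \ref{l:bu}.
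\end{proof}

\subsubsection{Lower bounds on a cube}

The polyhedron of Theorem \ref{t:poly} has a complicated topology. We now show that an obstruction of the same order exists when $\Gamma$ is a cube in $\R^d$.

Call a model \emph{regular} if $\Gamma=[0,1]^d$, $X$ is uniform on a cube, $f(x,\beta)=x^\top F(\beta)$ with $F$ of class $C^3$, (B3) holds, and $\E[\dot f(X,\beta)\dot f(X,\beta)^\top]$ is invertible for every $\beta$. Such a model satisfies (B2), and also the smoothness and moment conditions (A2)--(A4) and (A7) of \cite{CS}.

\begin{theorem}\label{t:cube}
Let $d\ge1$.

(i) There is a regular model in which no instrument of dimension $m\le\lceil3d/2\rceil$ is separating. In this model, $\beta\sim\gamma$ implies $\beta=\gamma$ unless both points lie in a fixed finite union of hyperplanes.

(ii) There is an identifiable regular model in which no instrument of dimension $m\le d+1$ is separating.
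\end{theorem}

\begin{proof}
Take $m=\lceil3d/2\rceil$ in (i) and $m=d+1$ in (ii). In both cases $m+1\ge d+2$. On $Q=[-1,1]^d$ put
\[
F_0(\beta)=\tfrac1{2d}\,(\beta,\|\beta\|^2,0,\dots,0)\in\R^{m+1},
\]
so that $\|F_0\|\le1/\sqrt2$. No three distinct points of this paraboloid are collinear. By compactness there is $\epsilon\in(0,1)$ with the following property:

\smallskip
$(*)$ if three points of $Q$ are at mutual distances at least $1/8$, no line passes within $\epsilon$ of all their images under $F_0$.

\smallskip\noindent
We shall surround $F_0(Q)$ by a set $K$, disjoint from it, that is a finite union of $d$-dimensional cubes. Lemma \ref{l:glue} assembles $F_0(Q)$ and these cubes into one regular model. It also shows that a separating instrument of dimension $m$ yields a continuous map $B:Q\to\R^{m\times(m+1)}$ with
\begin{equation}\label{miss}
\big(F_0(\beta)+\ker B(\beta)\big)\cap K=\emptyset\qquad\text{for all }\beta\in Q.
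\end{equation}
It remains to choose $K$ so that (\ref{miss}) is impossible.

\medskip
(i) Subdivide the boundary $S$ of $[-1,1]^{m+1}$ by a regular grid into cubes of diameter at most $\epsilon/2$. Let $K$ be the $d$-skeleton. Distinct $d$-cells meet only in their boundaries, so Lemma \ref{l:glue} gives the stated identifiability.

In the barycentric subdivision of $S$, let $P$ be the subcomplex spanned by the centres of the cells of dimension greater than $d$. Then $\dim P=m-d-1$, and hence
\begin{equation}\label{dimP}
2\dim P\le d-1 .
\end{equation}
A point of $S\setminus K$ has positive barycentric weight on the vertices of $P$. Discarding its other weights and renormalizing defines a continuous map $\pi:S\setminus K\to P$ that moves points by at most $\epsilon/2$.

Assume (\ref{miss}), and let
\[
Z=\{(\beta,[v]):\ \|\beta\|\le1,\ [v]\in\R P^m,\ B(\beta)v=0\}.
\]
For $(\beta,[v])\in Z$, the line $F_0(\beta)+\R v$ meets $S$ in exactly two points $z,z'$, both outside $K$. The unordered pair $\kappa(\beta,[v])=\{\pi(z),\pi(z')\}$ defines a continuous map from $Z$ to the symmetric square of $P$. Moreover, $F_0(\beta)$ is within $\epsilon/2$ of the segment joining $\pi(z)$ and $\pi(z')$.

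By (\ref{dimP}), the symmetric square is a compact polyhedron of dimension at most $d-1$. The open vertex stars of a fine triangulation cover it, with each point in at most $d$ of them. Take the triangulation so fine that any two pairs in one star $O$ can be matched within distance $\epsilon/2$. On $\kappa^{-1}(O)$, the point $F_0(\beta)$ then stays within $\epsilon$ of a fixed line. By $(*)$, the corresponding values of $\beta$ lie in the union of at most two open balls of radius $1/8$. If there are two disjoint balls, split $\kappa^{-1}(O)$ accordingly into two disjoint open sets.

We obtain a finite cover of the compact space $Z$ by nonempty open sets $Z_i$. Each point lies in at most $d$ of them, and $\beta$ varies by at most $1/2$ on each. Choose a subordinate partition of unity $\rho_i$ and a value $\beta^{(i)}$ of $\beta$ on $Z_i$. The map $h=\sum_i\rho_i\beta^{(i)}$ satisfies $\|h-\beta\|\le1/2$. Its image lies in finitely many convex hulls of at most $d$ points, so it has empty interior in $\R^d$. This contradicts Lemma \ref{l:pbu}.

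\medskip
(ii) Now let $S$ be the unit sphere of $\R^{d+2}$. Cover it by finitely many open spherical simplices
\[
U=\{z\in S:\ e_{U,i}^\top z>0,\ 1\le i\le d+2\}
\]
of diameter less than $\epsilon/3$, where the $e_{U,i}$ form a basis. In the $d$-sphere $S\cap e_{U,i}^\perp$, choose the central projection $W_{U,i}$ of a cube in a tangent $d$-plane, so that its relative interior contains the $i$th closed facet of $U$. Take distinct radii $r_{U,i}\in(1,1+\eta)$, and let $K$ be the union of the sets $r_{U,i}W_{U,i}$. These sets are disjoint, so the model is identifiable.

A ray starting on $F_0(Q)$ meets $S$ at a point $z$, and the sphere of radius $r_{U,i}$ at a point $z_{U,i}$. As $\eta\to0$, $z_{U,i}\to z$ uniformly over all such rays. Let $\mathcal O_U$ be the open set of rays for which $e_{U,i}^\top z_{U,i}>0$ for all $i$. For small $\eta$, compactness gives three properties.
\begin{itemize}
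\item The sets $\mathcal O_U$ cover all rays.
\item On $\mathcal O_U$, the point $z$ is within $\epsilon/3$ of $U$.
\item Every ray on the boundary of $\mathcal O_U$ meets $K$. Indeed, $e_{U,i}^\top z_{U,i}=0$ for some $i$, and $z_{U,i}/r_{U,i}$ is then close to the $i$th facet, hence in $W_{U,i}$.
\end{itemize}
A connected family of rays that miss $K$ therefore lies in a single $\mathcal O_U$, and $z$ varies by at most $\epsilon$ on it.

Assume (\ref{miss}). If $\dim\ker B(\beta)\ge2$, the rays from $F_0(\beta)$ in kernel directions form a connected family. It contains two opposite rays, whose points $z$ are at least $\sqrt2>\epsilon$ apart, which is impossible. So every kernel is a line. Since $Q$ is contractible, it is spanned by a continuous unit vector $v(\beta)$. The rays with directions $v(\beta)$ and $-v(\beta)$ form two connected families. Hence all of $F_0(Q)$ lies within $\epsilon$ of one chord of $S$, contrary to $(*)$.
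\end{proof}

Proposition \ref{p:dich} and Theorems \ref{t:up}--\ref{t:cube} give our main conclusion.

\begin{corollary}\label{c:main}
For a class of models satisfying (B1)--(B3), let $m^*$ be the least $m$ such that each model in the class has an instrument of dimension $m$ that makes the test consistent.

(i) For all such models, and also for the identifiable ones, $m^*=\lfloor3d/2\rfloor+2$.

(ii) For the models with $\Gamma=[0,1]^d$, and also for the regular ones,
\[
\lceil3d/2\rceil+1\le m^*\le\lfloor3d/2\rfloor+2 .
\]
In particular, $m^*=3(d+1)/2$ for odd $d$.

(iii) For the identifiable regular models, $d+2\le m^*\le\lfloor3d/2\rfloor+2$.
\end{corollary}

\begin{remark}
We do not know which of the two values is correct in (ii) for even $d$, nor the value in (iii) for $d\ge2$. These are worst-case numbers, and a particular model may need fewer equations. The lower bounds use the continuity of the instrument in $\beta$. The instrument of Theorem \ref{t:up} depends on $f$ and on the law of $X$, and we make no claim about its efficiency against local alternatives.
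\end{remark}

\section{Extension to the epidemic model}\label{s:epi}

In the epidemic model of \cite{CS}, the parameter equals $\beta_2$ for $k_1<i\le k_2$ and $\beta_1$ elsewhere. Fix $\eta\in(0,1/2)$. Suppose that $k_j/n\to\theta_j$, with $0<\theta_1<\theta_2<1$ and $\eta<\theta_2-\theta_1<1-\eta$. Consider
\[
U_n=\max_I\ \inf_{\beta\in\Gamma}\{\ell_I(\beta)+\ell_{I^c}(\beta)\},
\]
where $I$ runs over the intervals with $\eta n\le|I|\le(1-\eta)n$. We call this test consistent if $U_n\to\infty$ in probability whenever $\beta_1\not\sim\beta_2$.

\begin{proposition}
Under the assumptions of Proposition \ref{p:dich}, $U_n=O_\PP(1)$ if there is a common root, and in particular under $H_0$. Otherwise $U_n/\sqrt n\to\infty$ in probability. Hence Corollary \ref{c:main} also holds for the epidemic test.
\end{proposition}

\begin{proof}
Both $I$ and $I^c$ are unions of at most two intervals and have at least $\eta n$ elements. The proof of (\ref{long}) is unchanged for three segments, which gives the first assertion. For the second, take $I=(k_1,k_2]$. The observations are i.i.d.\ within $I$ and within $I^c$, so the proof of Proposition \ref{p:dich}(ii) applies. Consistency is thus again equivalent to $a$ being separating.
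\end{proof}

\section{Appendix}\label{s:app}

The first lemma is a form of the usual quadratic bound for EL \cite{Ow}.

\begin{lemma}\label{l:el}
For finitely many vectors $G_i$, put $S=\sum G_i$ and $W=\sum G_iG_i^\top$. Suppose that $W$ is invertible, let $R=S^\top W^{-1}S$, and suppose that $\delta=4\sqrt R\max_i\|W^{-1/2}G_i\|<1$. Then
\[
2\sup_\lambda\sum_i\log(1+\lambda^\top G_i)\le(1+\delta)R .
\]
\end{lemma}

\begin{proof}
If $R=0$, use $\log(1+z)\le z$. Otherwise put $x=\|W^{1/2}\lambda\|$. For $x\le4\sqrt R$ we have $|\lambda^\top G_i|\le\delta$. Since $2\log(1+z)\le2z-z^2/(1+\delta)$ for $|z|\le\delta$, the objective is at most $2x\sqrt R-x^2/(1+\delta)$. This bound never exceeds $(1+\delta)R$, and it is negative at $x=4\sqrt R$. The objective is concave and vanishes at $\lambda=0$, so it is also negative for $x>4\sqrt R$.
\end{proof}

\begin{lemma}\label{l:proj}
Let $M\subset\R^N$ be compact and subanalytic, of dimension at most $d$, and let $q>3d/2$. For $A\in\R^{q\times N}$ put
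\[
D_A=\{(p,p')\in M^2:\ p\ne p',\ Ap=Ap'\}.
\]
For almost every $A$ the following holds: if $(p_1,p_2)$ lies in the closure of $D_A$, and $p_3\in M$ satisfies $Ap_3=Ap_1$, then $p_3\in\{p_1,p_2\}$.
\end{lemma}

\begin{proof}
The set $M$ is definable in the o-minimal structure $\R_{\rm an}$. We use the following standard facts \cite{DM}. A definable set of positive measure has an interior point. A definable family of nonempty sets has a definable selection. A definable map is $C^1$ on each cell of a suitable cell decomposition. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.

\emph{Step 1.} The set of exceptional matrices is definable. Suppose that it contains a nonempty open ball $O$. We can then choose definable functions $p_1,p_2,p_3$ of $A\in O$ that violate the conclusion. We can also choose definable functions $p_1^u,p_2^u$ of $(A,u)\in O\times(0,u_0)$ with
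\[
(p_1^u,p_2^u)\in D_A,\qquad\|p_i^u-p_i\|\le u .
\]
By cell decomposition, all these functions are $C^1$ after shrinking $O$ and $u_0$.

We claim that, at some $A\in O$, the derivatives in $A$ satisfy $\partial p_i^u\to\partial p_i$ as $u\downarrow0$. Let $h$ be a coordinate of $p_i^u-p_i$, and $h'$ one of its partial derivatives in $A$. For each integer $j>1/u_0$, the set
\[
\{A\in O:\ |h'(A,u)|\ge1/j\text{ for all }u<1/j\}
\]
is closed in $O$. It has empty interior, by the mean value theorem and the bound $|h|\le u$. By Baire's theorem, some $A$ lies in none of these countably many sets. At this $A$, $\liminf_{u\downarrow0}|h'|=0$ for every $h'$. Since the limits exist, they are zero. We fix this $A$.

\emph{Step 2.} Define linear maps $\R^{q\times N}\to\R^q$ by $P_i=A\,\partial p_i$ and $P_i^u=A\,\partial p_i^u$. They have rank at most $d$, because $p_i$ and $p_i^u$ take values in $M$. Differentiating $A(p_i-p_j)=0$ and $A(p_1^u-p_2^u)=0$ in a direction $H$ gives
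\begin{equation}\label{diff}
(P_i-P_j)H=H(p_j-p_i),\qquad(P_1^u-P_2^u)H=\alpha_uH\tau_u .
\end{equation}
Here $p_2^u-p_1^u=\alpha_u\tau_u$, with $\alpha_u>0$ and $\|\tau_u\|=1$. Along a sequence $u\downarrow0$ we have $\tau_u\to\tau$, and $p_2-p_1=\alpha\tau$ for some $\alpha\ge0$.

By (\ref{diff}), the pair $(P_1^uH+H'\tau_u,\ P_2^uH')$ is a linear function of $P_1^u(H+H'/\alpha_u)$ and $P_2^uH'$. As a function of $(H,H')$, it therefore has rank at most $2d$. Passing to the limit, the map
\[
\Lambda(H,H')=(P_1H+H'\tau,\ P_2H')
\]
has rank at most $2d$.

\emph{Step 3.} Suppose first that $\tau$ and $p_3-p_2$ are linearly independent. Then the map $H\mapsto(H\tau,H(p_3-p_2))$ has rank $2q$. By (\ref{diff}) it factors through $H\mapsto(\Lambda(0,H),P_3H)$, which has rank at most $3d$. Hence $2q\le3d$.

Otherwise $p_3-p_1=\alpha'\tau$ with $\alpha'\notin\{0,\alpha\}$. Restrict all maps to the matrices $H=w\tau^\top$, identified with $w\in\R^q$. By (\ref{diff}), the maps $P_1,P_2,P_3$ become $q\times q$ matrices $P$, $P-\alpha I$ and $P-\alpha'I$. The kernel of the restricted $\Lambda$ consists of the pairs $(w,-Pw)$ with $(P-\alpha I)Pw=0$. Therefore
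\[
\dim\ker\big((P-\alpha I)P\big)\ge2q-2d,\qquad\dim\ker(P-\alpha'I)\ge q-d .
\]
These two kernels meet only in $0$, since $(\alpha'-\alpha)\alpha'\ne0$. Thus $3q-3d\le q$, and again $2q\le3d$. Both cases contradict $q>3d/2$.
\end{proof}

The next two lemmas are standard forms of the Borsuk--Ulam theorem; see \cite{Wa} for the first.

\begin{lemma}\label{l:bu}
There are no mod 2 singular chains $c_0,\dots,c_{r+1}$ in $S^r$ that satisfy (\ref{chain}) with $\iota$ the antipodal map.
\end{lemma}

\begin{proof}
The projections $\bar c_j$ to $\R P^r$ would be cycles. Consider the exact sequence of mod 2 chain complexes
\[
0\to C_*(\R P^r)\to C_*(S^r)\to C_*(\R P^r)\to0,
\]
whose first map sends a simplex to the sum of its two lifts. By (\ref{chain}), the connecting homomorphism sends $[\bar c_j]$ to $[\bar c_{j-1}]$. Since $H_{r+1}(\R P^r)=0$, it follows that $[\bar c_0]=0$. This is false for a single point.
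\end{proof}

\begin{lemma}\label{l:pbu}
Let $D$ be the closed unit ball of $\R^d$, let $B:D\to\R^{m\times(m+1)}$ be continuous, and put $Z=\{(\beta,[v])\in D\times\R P^m:B(\beta)v=0\}$. If $h:Z\to\R^d$ is continuous and $\|h(\beta,[v])-\beta\|\le1/2$, then $h(Z)$ contains every $y$ with $\|y\|<1/2$.
\end{lemma}

\begin{proof}
By Tietze's theorem and radial retraction, extend $h$ to $D\times\R P^m$, keeping $\|h-\beta\|\le1/2$. For unit vectors $v$, the expression $B(\beta)v$ is odd in $v$. So $(h-y,B(\beta)v)$ is a section of the sum of $d$ trivial and $m$ tautological line bundles. The rank of this bundle equals the dimension $d+m$ of the base.

Join this section linearly to the section $(\beta,(v_1,\dots,v_m))$. No zero occurs on the boundary $\|\beta\|=1$, because $\|h-y-\beta\|<1$. The second section has exactly one zero, and it is transversal. The mod 2 number of zeros is invariant under such homotopies, so the first section also has a zero.
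\end{proof}

\begin{lemma}\label{l:glue}
Let $F_0,\dots,F_J:\R^d\to\R^N$ be real-analytic maps, each an injective immersion on $Q=[-1,1]^d$. Suppose that $K=\bigcup_{j\ge1}F_j(Q)$ is disjoint from $F_0(Q)$. There is a regular model whose parameter set contains disjoint affine copies $Q_0,\dots,Q_J$ of $Q$, with the following properties.

(i) Distinct parameters are equivalent only if they lie in two different $Q_j$ and have the same image under the corresponding maps $F_j$.

(ii) A separating instrument of dimension $m$ yields a continuous map $B:Q\to\R^{m\times N}$ that satisfies (\ref{miss}).
\end{lemma}

\begin{proof}
After rescaling, we may use the box $\Gamma=[-1,3J+1]\times[-1,1]^{d-1}$. Let $e$ be the first basis vector, and put $Q_j=Q+3je$ and $\tilde F_j(\beta)=F_j(\beta-3je)$. Let $\omega(u)=630\int_0^uv^4(1-v)^4\,dv$, so that $\omega(0)=0$ and $\omega(1)=1$.

Define $F:\Gamma\to\R^N\times\R\times\R^d$ by $F=(\tilde F_j,0,0)$ on $Q_j$. In the gap where $e^\top\beta=3j+1+u$ with $0<u<1$, put
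\[
F(\beta)=\big((1-\omega(u))\tilde F_j(\beta)+\omega(u)\tilde F_{j+1}(\beta),\ \omega'(u),\ \omega'(u)\beta\big).
\]
Then $F$ is $C^3$, and it is analytic on each $Q_j$ and on each closed gap. In the open gaps $\omega'>0$, and $\beta$ is the last block of $F(\beta)$ divided by the middle coordinate. Hence $F$ is an immersion everywhere, and each value taken in an open gap is taken only once.

Let $X$ be uniform on $[-1,1]^{N+1+d}$ and $f(x,\beta)=x^\top F(\beta)$. Then $\E[\dot f\dot f^\top]=\frac13\dot F^\top\dot F$ is invertible, so the model is regular and (i) holds. For (ii), take the first $N$ columns of the matrix in (\ref{lin}), for $\beta\in Q_0$.
\end{proof}

\end{document}
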